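# A SHORT PROOF OF THE UPPER BOUNDS FOR THE TRANSPORTATION PROBLEM WITH RANDOM SUPPLIES AND DEMANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Daganzo and Smilowitz (2004) bounded the average optimum distance of the transportation problem for $N$ points in a cube with zero-mean normal net supplies. At a fixed density of points, the distance per point is $O(\sqrt N)$ in one dimension, $O(\log N)$ in two, and $O(1)$ in three or more. This paper proves their theorem by an induction that removes one point at a time. The pigeonhole principle gives two nearby points whose supplies have small variance, and these are merged. One argument covers all six versions of the problem, and the three growth rates come from one series. The points may lie anywhere in the cube, and the supplies need only have zero means, bounded variances and no positive correlations. A separate elementary argument lowers the two-dimensional bound to $O(\sqrt{\log N})$, the order known from random matching.

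## INTRODUCTION

This paper gives a short proof of the main theorem of Daganzo and Smilowitz (2004) on the transportation linear programming problem (TLP). The theorem bounds the average distance needed to balance random supplies and demands in a $K$-dimensional cube. The original proof uses a bilevel routing scheme. It solves one recursion for Poisson points and another for grids, and then reaches the remaining versions of the problem through two comparison arguments.

The same rates govern the transport distance between a probability measure and a sample drawn from it (Dudley, 1969, Fournier and Guillin, 2015, Weed and Bach, 2019). The simplest earlier method known to us comes from that literature, and is set out in Kloeckner (2020, Sec. 2). It builds nested dyadic partitions, sums the imbalances over the cells of each level, and chooses a depth at which to stop. In 2-D it loses a factor $\sqrt{\log N}$ against the matching theorem of Ajtai et al. (1984). Bobkov and Ledoux (2021) gave a short proof of that theorem by duality, Fourier series and heat-kernel smoothing.

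The proof below needs none of these constructions. It adapts a classical device from the worst-case analysis of matchings and spanning trees: find two close points, connect them, and continue with fewer points (Avis, 1981, Steele, 1997). The added idea, which appears to be new, is to seek the close pair only among the points of small variance. Merging never increases the total variance, so more than half of the points qualify at every stage. The gain from pooling random supplies also drives the original proof. It is related to the economies of scale in networks with concave link costs (Gilbert, 1967, Xia, 2003).

Section 1 defines the problems. Section 2 contains the whole proof of the theorem. Section 3, which that proof does not use, improves the 2-D bound. Section 4 notes some extensions.

## 1. BACKGROUND

### 1.1 Definitions

There are $N$ points $\mathbf x_1,\dots,\mathbf x_N$ in a $K$-dimensional cube of volume $A$. Distances $d_{ij}=\|\mathbf x_i-\mathbf x_j\|$ are measured in an arbitrary norm. The cube has diameter $\phi=\alpha A^{1/K}$, where $\alpha$ depends only on $K$ and the norm. Point $i$ has a net supply $v_i$, which is negative for a demand. With an extra node $0$, described below, the problem is

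$$\min\; z=\sum_{i\ne j}d_{ij}v_{ij}\qquad\text{s.t.}\qquad \sum_{j\neq i}(v_{ij}-v_{ji})\le v_i,\quad v_{ij}\ge 0,\qquad i,j=0,\dots,N. \tag{1}$$

Following Daganzo and Smilowitz (2004), node $0$ plays one of two roles.

- In the **TLP** it is a fictitious source that covers any shortage. Its supply is $v_0=(-\sum_{i\ge1}v_i)^+$, and it lies at a large penalty distance $M$ from every point. The optimum distance is $d^*=z^*-v_0M$.
- In the **DTLP** it is a depot, located in the cube, with net supply $v_0=-\sum_{i\ge1}v_i$. The optimum distance is $d^*=z^*$.

The word "point" never refers to node $0$. If $N=0$ then $d^*=0$.

### 1.2 Versions of the problem

Brackets $\langle\cdot\rangle$ denote expectation. The points form either a grid (G) or a homogeneous Poisson process (R). Their density is $\delta$, so their expected number is $\lambda=\delta A$.

Given the points, the net supplies are normal with mean $0$ and variance $\sigma^2$. In unbalanced problems (U) they are independent. In balanced problems (B) they sum to zero and have covariances $-\sigma^2/(N-1)$; a lone point then has $v_1=0$. The TLP and DTLP coincide when balanced. This leaves six versions: TLP(U), DTLP(U) and TLP(B), each with G or R locations.

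The quantity to be bounded is the dimensionless distance per point,

$$f(\lambda)=\frac{\langle d^*\rangle/\lambda}{\sigma\delta^{-1/K}}=\alpha\,\lambda^{1/K-1}\,\frac{\langle d^*\rangle}{\sigma\phi}. \tag{2}$$

Only one property of the supplies will be used:

$$\langle v_iv_j\rangle\le 0\quad(1\le i<j\le N),\qquad\quad \sum_{i=1}^N\langle v_i^2\rangle\le s^2. \tag{3}$$

Conditional on the points, all six versions satisfy (3) with $s=\sigma\sqrt N$.

## 2. UPPER BOUNDS FOR K-DIMENSIONAL CUBES

This section proves Theorem 1 of Daganzo and Smilowitz (2004), with explicit constants.

**Theorem 1: (Upper bounds).** In all six versions of the problem on a cube, and for any norm,

$$f(\lambda)\le\begin{cases}18\,\alpha\sqrt\lambda & \text{if } K=1,\\ 12\,\alpha\ln(e+\lambda) & \text{if } K=2,\\ 36\,\alpha & \text{if } K\ge3.\end{cases}\qquad\blacksquare$$

We first treat a fixed set of points, and then average over the points.

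### 2.1 Merging two points

To *merge $i$ into $j$* is to delete point $i$ and replace $v_j$ by $v_i+v_j$. This leaves $v_0$ unchanged. If $d'$ is the optimum distance of the merged problem, then for both the TLP and the DTLP

$$d^*\le d'+d_{ij}\,|v_i|. \tag{4}$$

Indeed, take an optimum solution of the merged problem and also ship $v_i$ from $i$ to $j$ (or $-v_i$ from $j$ to $i$, if $v_i<0$). The net outflow is now $v_i$ at $i$, at most $v_j$ at $j$, and unchanged elsewhere. So the constraints of (1) hold.

**Proposition 1: (Bound for fixed points).** For any $N\ge1$ fixed points in a cube of diameter $\phi$, and any supplies satisfying (3), the TLP and the DTLP obey

$$\langle d^*\rangle\le 6\,\phi s\sum_{k=1}^N k^{-1/2-1/K}.\qquad\blacksquare \tag{5}$$

**Proof:** Use induction on $N$. If $N=1$ then $d^*\le\phi|v_1|$, and $\langle|v_1|\rangle\le\langle v_1^2\rangle^{1/2}\le s$.

Let $N\ge2$, and call point $i$ *light* if $\langle v_i^2\rangle\le 2s^2/N$. By (3), more than $N/2$ points are light. Cut the cube into $m^K\le N/2$ equal cubic cells, where $m=\lfloor (N/2)^{1/K}\rfloor\ge N^{1/K}/4$. Some cell contains two light points, $i$ and $j$. This pair does not depend on the realized supplies, so

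$$\langle d_{ij}|v_i|\rangle\le\frac{\phi}{m}\,s\sqrt{2/N}\le 6\,\phi s\,N^{-1/2-1/K}.$$

Merge $i$ into $j$. The remaining $N-1$ supplies satisfy (3) with the same $s$, because $\langle(v_i+v_j)^2\rangle\le\langle v_i^2\rangle+\langle v_j^2\rangle$ and $\langle (v_i+v_j)v_k\rangle\le0$ for every other point $k$. The induction hypothesis therefore bounds $\langle d'\rangle$ by the first $N-1$ terms of (5), and (4) adds the last. ■

### 2.2 Proof of Theorem 1

By comparison with an integral, the sum in (5) is at most $3$ if $K=1$, at most $1+\ln N\le 2\ln(e+N)$ if $K=2$, and at most $6N^{1/2-1/K}$ if $K\ge3$. Put $s=\sigma\sqrt N$. Conditional on the points, the mean of $d^*$ is then at most $6\sigma\phi\,g(N)$, where in the three cases

$$g(x)=3\sqrt x,\qquad g(x)=2\sqrt x\,\ln(e+x),\qquad g(x)=6x^{1-1/K}.$$

Each $g$ is concave on $[0,\infty)$. [For the second, $g''(x)=2x^{-3/2}\{ex/(e+x)^2-\tfrac14\ln(e+x)\}$, and $ex/(e+x)^2\le\tfrac14$.] Since $\langle N\rangle=\lambda$, Jensen's inequality gives $\langle d^*\rangle\le6\sigma\phi\,g(\lambda)$. Substitution in (2) proves the theorem. ■

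### 2.3 Observations

The case distinctions of the original proof disappear for three reasons. Grid and Poisson problems are treated together because Proposition 1 holds for all locations. Balanced and unbalanced problems are treated together because negative correlations only help. The TLP and DTLP are treated together because a merger does not affect node $0$.

The dyadic method is already much shorter than the original proof, and it yields good constants. It still requires a nested family of partitions, a routing (or a decomposition of test functions) along that family, a concavity estimate over the cells of each level, a remainder term for the finest cells, and a choice of depth. The induction has none of these steps. It estimates a single shipment between two existing points, and it discards its partition as soon as that pair is found.

The special role of 2-D can be read from (5). When $k$ points remain, the next shipment has length $O(\phi k^{-1/K})$ and mean size $O(sk^{-1/2})$. The resulting series is harmonic exactly when $K=2$.

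## 3. A SHARPER BOUND IN TWO DIMENSIONS

This section shows that the order found by Ajtai et al. (1984) for matching also bounds the TLP. The argument uses no duality, Fourier series or nested partitions.

**Theorem 2: (Improved 2-D bound).** In all six versions of the problem on a square, and for any norm, $f(\lambda)\le14\,\alpha\sqrt{\ln(e+\lambda)}$. ■

The plan is to send every supply straight to one random hub and then average over the hub, so that supplies and demands cancel on shared links. Two ingredients are borrowed. Transport costs are controlled by a quadratic energy in Ambrosio et al. (2019) and Bobkov and Ledoux (2021). Averaging nearly straight random paths is a standard way to build lattice flows of small energy (Lyons and Peres, 2016, Ch. 2).

### 3.1 Routing through a random hub

Fix $N\ge1$ points and let $n=\lceil\sqrt N\rceil$. Choose coordinates in which the square is $[0,n]^2$. For the TLP, place a temporary depot anywhere in the square.

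Add a transshipment node at each integer location. A *link* is an ordered pair of these nodes, possibly equal, whose coordinates differ by at most $1$. There are at most $9(n+1)^2\le36n^2$ links, each of length at most $\phi/n$.

Let $\mathbf u$ be uniform in the square and independent of the supplies. Rounding each coordinate down, define

$$\mathbf y_{ir}=\big\lfloor \mathbf x_i+\tfrac rn(\mathbf u-\mathbf x_i)\big\rfloor,\qquad r=0,\dots,n.$$

Route $i$ goes from $\mathbf x_i$ through $\mathbf y_{i0},\dots,\mathbf y_{in}$ to the depot. For $r=1,\dots,n$, its $r$th step $(\mathbf y_{i,r-1},\mathbf y_{ir})$ is a link. All routes share the last leg, since $\mathbf y_{in}=\lfloor\mathbf u\rfloor$. Let $p_{ia}\ge0$ be the expected number of steps of route $i$ that use link $a$.

**Lemma 1: (Distance of the averaged routing).** For the TLP and the DTLP,

$$d^*\le\frac\phi n\sum_{i=1}^N|v_i|+\frac\phi n\sum_a\Big|\sum_{i=1}^Np_{ia}v_i\Big|+\phi\,\Big|\sum_{i=1}^Nv_i\Big|.\qquad\blacksquare \tag{6}$$

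**Proof:** Send the signed amount $v_i$ along route $i$, for every $i$. The net outflow is $v_i$ at point $i$, $-\sum_{i\ge1}v_i$ at the depot, and zero at the transshipment nodes. This remains true when the flows are averaged over $\mathbf u$. After averaging, reverse any negative flows. The three terms of (6) bound the distance traveled on the first legs, the links and the last legs.

A nonnegative flow on a finite network is a sum of flows on cycles and flows on paths from nodes with net outflow to nodes with net inflow (Ahuja et al., 1993, Sec. 3.5). Drop the cycles and replace each path by a direct shipment. This gives a feasible DTLP solution, and by the triangle inequality the distance does not increase. For the TLP, cancel the shipments into the depot and assign those out of it to the fictitious source. ■

**Lemma 2: (Spreading of a route).** For every $i$, $\;\sum_ap_{ia}^2\le4\ln(e+N)$. ■

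**Proof:** Let $q_r(a)$ be the probability that the $r$th step of route $i$ is $a$. Then $\sum_aq_r(a)=1$. Before rounding, the end of that step is uniform on a square of side $r$, so $q_r(a)\le r^{-2}$. Hence

$$\sum_ap_{ia}^2=\sum_{r,t=1}^n\sum_aq_r(a)q_t(a)\le\sum_{r,t=1}^n\frac1{\max(r,t)^2}\le\sum_{r=1}^n\frac2r\le4\ln(e+N).\qquad\blacksquare$$

### 3.2 Proof of Theorem 2

Condition on the points. By (3) and the Cauchy–Schwarz inequality, the first and last terms of (6) each have mean at most $\phi s$. Since $p_{ia}\ge0$, (3) also gives $\langle(\sum_ip_{ia}v_i)^2\rangle\le\sum_ip_{ia}^2\langle v_i^2\rangle$. By Cauchy–Schwarz over the links and Lemma 2, the middle term has mean at most

$$\frac\phi n\,(36n^2)^{1/2}\Big(\sum_i\langle v_i^2\rangle\sum_ap_{ia}^2\Big)^{1/2}\le12\,\phi s\sqrt{\ln(e+N)}.$$

With $s=\sigma\sqrt N$, the conditional mean of $d^*$ is thus at most $14\,\sigma\phi\sqrt{N\ln(e+N)}$. Finally, Cauchy–Schwarz and the concavity shown in Sec. 2.2 give

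$$\big\langle\sqrt{N\ln(e+N)}\big\rangle\le\big\langle\sqrt N\big\rangle^{1/2}\big\langle\sqrt N\ln(e+N)\big\rangle^{1/2}\le\sqrt{\lambda\ln(e+\lambda)}.$$

The theorem follows from (2). ■

## 4. EXTENSIONS AND CONCLUSIONS

This paper derived the upper bounds of Daganzo and Smilowitz (2004) from one merging step, and improved the 2-D bound by averaging straight routes. Both proofs use only (3) and the mean number of points. Theorems 1 and 2 therefore hold for any random set of points in the cube with mean size $\lambda$, provided that, given the points, the supplies have zero means, variances at most $\sigma^2$ and no positive correlations. They also hold in any bounded region of volume $A$, if $\alpha A^{1/K}$ is taken to be the diameter of an enclosing cube. No lower bounds are claimed.

Daganzo and Smilowitz fitted the formula $0.43+0.03\log_2N$ to 2-D simulations with $25\le N\le5000$. Theorem 2 does not conflict with that fit on its stated range. It does show that the formula must overestimate the distance for sufficiently large $N$.
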